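# Causal Discovery from Marginal Tables in a BExSAM: Tied Noise Rates and a Doubly Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary exclusive-or skew acyclic model (BExSAM), each of $d$ variables is an arbitrary Boolean function of earlier ones, flipped at a rate below $1/2$. The original algorithm for this model reads a frequency table with $2^d$ cells. We ask how many variables really have to be observed together. Suppose that the distinct noise rates are algebraically independent. Let $\nu$ be the largest number of disjoint pairs of variables with equal rates that leaves some variable unpaired. Then the marginals on $\nu+2$ variables always determine the graph, the functions and the rates, while for some functions the marginals on $\nu$ variables do not. Under this assumption, means and covariances therefore suffice when there are no ties, and about $d/2$ variables can be needed when all rates are equal. Small marginals have a statistical price. For every rate vector, finding a causal order from records with two observed entries takes $2^{\Omega(2^d/d)}$ records in the worst case over the functions. For all but a $2^{-d}$ fraction of rate vectors, $2^{O(2^d)}$ such records suffice.

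## 1 Introduction

Methods of causal discovery based on conditional independence recover an acyclic graph only up to Markov equivalence [2]. Restrictions on the structural equations can remove this ambiguity, usually by drawing on more of the distribution than its covariance matrix. The linear non-Gaussian acyclic model [3] is the standard example.

Inazumi et al. [1] carried this approach over to binary data. Their model, BExSAM, permits arbitrary Boolean functions and requires the noises to be skew. Their algorithm examines the conditional distribution of each variable given all the others, and so it uses the full table of $2^d$ frequencies. They list incomplete data and larger numbers of variables as remaining difficulties.

The full table may seem unavoidable, since the truth tables contain about $2^d$ bits. However, the model has only $d$ continuous parameters. Our objective is to find how far the table can be reduced to its marginals, and at what cost. We obtain three results.

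1. When the distinct noise rates are algebraically independent, we find to within one the order of marginals needed for identification in the worst case. It is 2 if no rates coincide, and it grows with the number of tied pairs to about $d/2$.
2. When all $d$ rates are algebraically independent, just $d+1$ numbers identify the model: the means of the variables and the variance of their sum.
3. For every rate vector, causal ordering from marginals of any fixed order needs doubly exponentially many samples in the worst case. For pairs and most rate vectors, we match this bound up to a factor $O(d)$ in the logarithm of the sample size.

None of these results assumes faithfulness or bounds the number of parents.

Section 2 reviews related work. Section 3 defines the model and characterizes the marginals that identify it. Section 4 gives the lower bound on the sample size and an algorithm that nearly attains it. Section 5 discusses the limits of the results, and the appendices contain the proofs.

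## 2 Related Work

Peters et al. [4] studied generic identifiability of discrete additive noise models with two variables, and [5] passes from bivariate to multivariate identifiability. BExSAM was extended to arithmetic modulo $m$ in [6], with a table of size $m^d$. Suzuki and Inaoka [7] order binary variables by minimizing the joint mutual information of the residuals. Gao and Aragam [8] identify graphs under an entropy condition that covers equal noise rates, subject to a nondegeneracy assumption. On dense graphs, these multivariate methods use the joint distribution of all or nearly all variables.

Earlier results on small marginals restrict the functions or the graph. Covariances identify a linear Gaussian model with equal error variances [9]. Kearns and Mansour [10] and Halpern and Sontag [11] use small marginals for two-layer noisy-OR networks. Marginals on $k+1$ variables identify the Markov equivalence class of a faithful network with at most $k$ parents per variable, and Liu and Chen [12] recently gave a sharp recovery threshold for such networks from batched tables. With an unrestricted number of parents, the bound $k+1$ is the full table again. We know of no earlier identification theorem or sample size bound for a general BExSAM observed through small marginals.

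Several of our tools are classical. Treating probabilities as polynomials in a generic bias appears already in [10]. Lemma 3 is a form of the lexicographic argument used in order shattering [13]. The product of differences in (2) is a standard null design [14], and Appendix C uses Dirichlet's box principle.

## 3 Model

### 3.1 BExSAM and Its Marginals

We code binary values by $\pm1$, so that exclusive-or becomes multiplication.

**Definition 1** ([1]). A *BExSAM* $M=(f,p)$ on $x_1,\dots,x_d$ is a system
$$x_k=f_k(x)\,e_k\qquad(k=1,\dots,d).$$
Each $f_k$ is $\pm1$-valued. The variables on which it depends are the *parents* of $x_k$, and the parent graph is acyclic. The noises $e_k\in\{\pm1\}$ are independent, with *rates* $p_k=P(e_k=-1)\in(0,1/2)$. ∎

We write $\langle\cdot\rangle$ for expectation under $M$, and put $t_k=\langle e_k\rangle=1-2p_k$ and $m_k=\langle x_k\rangle$. Primes refer to a competing model $M'$. The *residuals* $e_k(x)=x_kf_k(x)$ define a bijection between values of $x$ and values of $e$. The same holds on every initial segment of a causal order.

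For any function $\phi$ of the noises, $\langle\phi\rangle$ is a polynomial in $t$ that is *multilinear*, that is, of degree at most one in each variable. Its value at $t\in\{\pm1\}^d$ is $\phi(t)$.

**Definition 2.** The *marginals of order $r$* are the distributions of all sets of at most $r$ variables. Statistics *determine* $M$ if no other BExSAM on the same variables, with any functions and any rates, gives them the same values. We denote by $r(p)$ the least $r$ such that the marginals of order $r$ determine every BExSAM with rates $p$. ∎

**Definition 3.** Let $\theta_1,\dots,\theta_s$ be the distinct entries of $p$, with multiplicities $d_1,\dots,d_s$. The *tie number* of $p$ is
$$\nu=\min\Big\{\sum_i\lfloor d_i/2\rfloor,\ \lfloor (d-1)/2\rfloor\Big\}.\qquad∎$$

**Assumption 1.** The numbers $\theta_1,\dots,\theta_s$ are algebraically independent over $\mathbb Q$. ∎

Within each pattern of ties, this assumption holds for Lebesgue-almost every $\theta$. We invoke it only where stated.

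### 3.2 Characterization

Our main theorem shows that ties govern the order of the marginals required.

**Theorem 1.** If $d\ge2$ and Assumption 1 holds, then
$$\nu+1\le r(p)\le\nu+2 .$$
Moreover, under the same assumption, $r(p)=2$ if the rates are distinct, and $r(p)$ is $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$ if they are all equal. ∎

*Proof.* See Appendix A. □

This contrasts with the linear Gaussian model [9], where equality of the noise levels is what makes covariances sufficient.

**Example 1.** Let $x_1=e_1$ and $x_2=x_1e_2$. The edgeless model with $t'_1=t_1$ and $t_2'=t_1t_2$ has the same means. Adding isolated variables shows that means alone are insufficient for every $d\ge2$.

**Example 2.** Let
$$x_1=e_1,\quad x_2=x_1e_2,\quad x_3=x_2e_3,\quad x_4=x_1x_2e_4,$$
with $t_1=t_2=t_3=t$, so that $\nu=1$. Let $f_4'=1$ when $x_2=1$, and $f'_4=x_1x_3$ otherwise. The vector $(\langle\phi\rangle,\langle\phi x_1\rangle,\langle\phi x_2\rangle,\langle\phi x_3\rangle)$ equals
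$$t\,(1,t,1,t)\ \text{ for }\phi=x_1x_2,\qquad \tfrac{1+t^2}{2}\,(1,t,1,t)\ \text{ for }\phi=f_4' .$$
Hence replacing $(f_4,t_4)$ by $(f_4',\,2t\,t_4/(1+t^2))$ changes the graph and preserves every pairwise marginal. The bound $\nu+2$ is therefore attained at $\nu=1$ as well as at $\nu=0$.

The next lemma explains why second moments are so informative in the absence of ties. It turns a single relation among moments into independence.

**Lemma 1.** Let $a,b,g$ be real functions of the noises, with $a$ and $b$ taking values in $\{\pm1\}$. Suppose that
$$\langle ag\rangle\langle b\rangle=\langle a\rangle\langle bg\rangle$$
as polynomials in $t_1,\dots,t_d$. Then no noise affects both $ab$ and $g$. ∎

*Proof.* See Appendix B. □

With this lemma, the covariance matrix can be replaced by one number.

**Theorem 2.** A BExSAM whose $d$ rates are algebraically independent is determined by $m_1,\dots,m_d$ and the variance of $x_1+\dots+x_d$. ∎

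*Proof.* See Appendix B. □

The variance cannot be omitted, by Example 1. No other choice of expectations can save more than one number, because a polynomial map from $d$ rates to fewer than $d$ numbers is generically not injective.

## 4 Algorithm and Sample Complexity

### 4.1 Problem Setting

We now consider finite data. A procedure receives $n$ independent records from a BExSAM and sees at most $r$ entries of each. It may choose these entries using earlier records, but must choose them before seeing any part of the current one.

Let $n_r(p)$ be the least $n$ for which some procedure outputs a valid causal order with probability at least $2/3$, for every BExSAM with rates $p$. Our lower bound holds even if the procedure knows $p$. Our algorithm does not use $p$.

### 4.2 Lower Bound

**Theorem 3.** Let $d\ge4$ and $r\ge1$, let $p\in(0,1/2)^d$ be arbitrary, and put $K=\sum_{i=0}^{r-1}\binom{d-3}{i}$. In each case below there are two BExSAMs with rates $p$, one containing an edge $y\to z$ and the other containing $z\to y$, whose marginals of order $r$ differ by at most $\Delta$ in total variation.

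1. $\Delta=0$, provided that $r\le\min\{\nu,(d-3)/2\}$.
2. $\Delta=2^{\,r-2^{d-3}/K}$.
3. $\Delta=2^{\,d+r-N/K}$, where $p_0=\min_kp_k$ and $N=\lceil(1-p_0)^{3-d}/2\rceil$. In this case both edges are strong: flipping the parent changes the function of the child with probability at least $p_0/2$.

In each case, a procedure that orders both models correctly with probability at least $2/3$ needs $n\ge1/(3\Delta)$ records. ∎

*Proof.* See Appendix C. □

Case 1 shows that ties can hide the direction of an edge completely. Case 2 is doubly exponential in $d$ whenever $r\le(1/2-\eta)d$ for a fixed $\eta>0$, since $K/2^{d-3}$ is then an exponentially small binomial tail. Case 3 is doubly exponential for fixed $r$ and $p_0$, so the difficulty is not confined to weak edges.

### 4.3 Outline of the Algorithm

Put $\varepsilon=2^{-100\cdot2^d}$. By the *moments* we mean the numbers $\langle x_k\rangle$ and $\langle x_jx_k\rangle$.

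> **input:** records with two observed entries.
> 1. Observe each pair of variables in $\lceil8\varepsilon^{-2}\ln(6d^2)\rceil$ records.
> 2. Estimate each moment by its sample average.
> 3. Among all acyclic $f'$ and all $p'\in[0,1/2]^d$, minimize the largest difference between a moment and its estimate.
>
> **output:** the minimizing $f'$ and a causal order for it.

Its correctness rests on a quantitative form of identifiability.

**Theorem 4.** Let $p$ be uniform on $(0,1/2)^d$. With probability at least $1-2^{-d}$, the following holds simultaneously for all BExSAMs $(f,p)$. If $f'$ is acyclic, $p'\in[0,1/2]^d$, and the moments of $(f',p')$ are within $\varepsilon$ of those of $(f,p)$, then $f'=f$. ∎

*Proof.* See Appendix D. □

### 4.4 Sample Complexity

By Hoeffding's inequality, all estimates in step 2 are within $\varepsilon/2$ of the truth with probability at least $2/3$. The moments of the minimizer are then within $\varepsilon$ of the truth, and Theorem 4 applies. For $r=2$ we have $K=d-2$ in Theorem 3. Thus, for $d\ge4$ and all but a $2^{-d}$ fraction of rate vectors,
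$$\tfrac1{12}\,2^{\,2^{d-3}/(d-2)}\ \le\ n_2(p)\ \le\ 2^{O(2^d)}. \tag{1}$$
In particular, $\log_2\log_2n_2(p)=d+O(\log d)$ for these rates.

## 5 Discussion

Assumption 1 cannot be dropped from Theorem 1. Put $b=\lceil\log_2d\rceil$ and $r=d-3-b$, with $d$ large, and fix $0<\lambda<1$. Take parentless variables $u_1,\dots,u_r$ with function 1 and noise odds $p/(1-p)=\lambda$. Take further variables $v_0,\dots,v_{b-1}$ with noise odds $\lambda^{2^i}$. Let the function of $v_i$ be $-1$ exactly when binary digit $i$ of $\#\{j:u_j=1\}$ is 1.

All configurations with $v=(1,\dots,1)$ then have the same probability. Let $h=u_1\cdots u_r$ on these configurations and $h=0$ elsewhere. This $h$ is orthogonal to every monomial of degree below $r$. Lemma 5 in Appendix C therefore gives two models with opposite edges and identical marginals of order $d-3-\lceil\log_2d\rceil$.

Two gaps remain. Theorem 1 leaves two possible values for $r(p)$ in general, and the exponents in (1) differ by a factor of order $d$.

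The functions in Theorem 3 may have many parents and are chosen after the rates. The theorem says nothing about sparse or typical functions. It also concerns marginals observed on separate records, and tables computed from the same complete records can carry further information [12]. The algorithm serves to show that the lower bound is nearly tight, and is not intended for practical use.

## 6 Conclusion

When the distinct noise rates are algebraically independent, the worst-case order of marginals needed to identify a BExSAM is its tie number plus one or two. Without ties, $d+1$ numbers then replace the full table. This reduction cannot be made statistically efficient for arbitrary Boolean functions, since at any rates, marginals of fixed order require doubly exponentially many records in the worst case.

## Appendix A: Proof of Theorem 1

### A.1 The Lower Bound

Choose $\nu$ disjoint pairs $(u_{2i-1},u_{2i})$ of variables with equal rates, and an unpaired variable $z$. Give every variable other than $z$ the function 1. Put
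$$h(u)=\prod_{i=1}^{\nu}\frac{u_{2i-1}-u_{2i}}2\in\{0,\pm1\}. \tag{2}$$
Where $h=0$, let $f_z=1$. Elsewhere let $f_z=h$ in one model and $f_z=-h$ in the other.

The difference of the two laws is $t_z\,z\,h(u)$ times the product law of the variables other than $z$. A set of at most $\nu$ variables omits either $z$ or both members of some pair. Summing over the omitted variables gives zero. Hence $r(p)\ge\nu+1$. Example 1 gives $r(p)\ge2$.

### A.2 Three Lemmas

By Assumption 1, we may identify each number in the field $\mathbb Q(\theta)$ with a rational function of $\theta$. An equality between such numbers is an identity between functions. Under $M$, the probability of an event is a sum of terms $\prod_i\theta_i^{a_i}(1-\theta_i)^{d_i-a_i}$. It has degree at most $d_i$ in $\theta_i$.

A *corner* is a point $c\in\{0,1\}^s$. At a corner, all noises of $M$ are deterministic. The *local coordinates* are $\tau_i=\theta_i$ if $c_i=0$, and $\tau_i=1-\theta_i$ if $c_i=1$.

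The *order* $\operatorname{ord}_cR$ of a polynomial $R$ is the least total degree of its terms in $\tau$, with $\operatorname{ord}_c0=\infty$. The order of a quotient is the difference of the orders. Orders add under multiplication. The order of a sum is at least the least order of its terms, with equality if just one term attains it.

**Lemma 2.**
(i) A nonzero polynomial of degree at most $N_i$ in each $\theta_i$ has order at most $\sum_i\lfloor N_i/2\rfloor$ at some corner.
(ii) If $E\subseteq F$ are events, then $\operatorname{ord}_cP(E)\ge\operatorname{ord}_cP(F)$ at every corner.

*Proof.* Expand the polynomial in the basis $\prod_i\theta_i^{a_i}(1-\theta_i)^{N_i-a_i}$, where $0\le a_i\le N_i$. At a fixed corner, each basis element is a monomial $\tau^b$ plus terms of higher degree, and distinct elements have distinct $b$. The order is therefore the least $\sum_i b_i$ among the elements present.

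For (i), take an element that is present, and choose the corner at which $b_i=\min(a_i,N_i-a_i)$. For (ii), take $N_i=d_i$. Every element present in $P(E)$ is present in $P(F)$. □

**Lemma 3.** Let $e'$ be the residual map of a BExSAM whose variables are numbered in causal order. Fix a sign vector $a$, and put $J(v)=\{j:e'_j(v)\ne a_j\}$. Every nonempty set $Z$ of configurations contains a point $v^*$ such that no other point of $Z$ agrees with $v^*$ on the coordinates $J(v^*)$.

*Proof.* Choose $v^*\in Z$ so that the indicator vector of $J(v^*)$ is lexicographically largest. Suppose $v\ne v^*$ agrees with $v^*$ on $J(v^*)$, and let $j$ be the first coordinate where they differ. Then $j\notin J(v^*)$. The residuals of $v$ and $v^*$ agree before $j$ and differ at $j$. Thus $J(v)$ is lexicographically larger, and $v\notin Z$. □

**Lemma 4.** Suppose that $M$ satisfies Assumption 1 and that $M'$ has the same marginals of order 2. Then every $p'_k$ lies in $\mathbb Q(\theta)$. At each corner, $p_k'$ is regular, has value 0 or 1, and has exactly one nonzero first partial derivative. If $p_k'$ is a multilinear polynomial, it equals some $\theta_i$.

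*Proof.* We use induction along a causal order of $M'$. The quantity $\langle f_k'\rangle'$ is a polynomial with rational coefficients in the earlier $t'_j$, and it is $\pm1$ when they are all $\pm1$. It is therefore an element of $\mathbb Q(\theta)$ that is regular with value $\pm1$ at each corner. The same follows for $t'_k=m_k/\langle f_k'\rangle'$.

Fix a corner. In either model, let $q_k$ be the probability that noise $k$ differs from its value at the corner. Up to terms of degree at least two in $q$, the covariance matrix of $x$ is
$$W\operatorname{diag}(q_1,\dots,q_d)W^{\mathsf T},$$
where column $k$ of $W$ is the change in $x$ caused by flipping noise $k$ alone. In a causal order, $W$ is triangular with diagonal entries $\pm2$, so $(\det W)^2=4^d$.

In $M$, each $q_k$ is a local coordinate. In $M'$, let $L_k(\tau)$ be the linear part of $q_k'$. The two covariance matrices agree, and so do the determinants of their linear parts:
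$$\prod_kL_k(\tau)=\prod_i\tau_i^{d_i}.$$
By unique factorization, each $L_k$ is a nonzero multiple of a single $\tau_i$. This proves the claim about derivatives.

Now let $p_k'$ be multilinear. At each corner, flipping exactly one coordinate changes its value. If that coordinate is $i$ at $c$, it is also $i$ at the neighbor of $c$ in direction $i$. Flipping any other coordinate preserves the values at both of these corners, so $i$ is the relevant coordinate at every neighbor of $c$. By connectivity this holds at all corners. Hence $p_k'$ is $\theta_i$ or $1-\theta_i$, and $p'_k<1/2$ excludes the latter. □

### A.3 The Two Laws Agree

Let $M'$ have the same marginals of order $\nu+2$ as $M$, and number the variables in a causal order of $M'$. We show by induction on $k$ that the two laws of $(x_1,\dots,x_k)$ agree.

Suppose that $x_{<k}$ has a common law $\pi$. Then $\pi(v)$ is a product over $j<k$, whose $j$th factor is $p_j'$ if $e'_j(v)=-1$ and $1-p_j'$ otherwise.

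For $j<k$, the rate $p'_j$ is the probability of an event under $M$, and hence a polynomial. So is $\prod_{j<k}p_j'$, which therefore has degree at most $d_i$ in $\theta_i$. At most $\lfloor d_i/2\rfloor$ of its factors can have degree two or more in $\theta_i$. Thus the set
$$B=\{j<k: p_j'\text{ is not multilinear}\}$$
satisfies
$$|B|\le\sum_i\lfloor d_i/2\rfloor\le\nu+1. \tag{3}$$
By Lemma 4, $p_j'$ is one of the $\theta_i$ for every other $j<k$.

With probabilities taken under $M$, define
$$A(v)=P\big(x_{<k}=v,\ e'_k(x)=-1\big),\qquad \eta(v)=\frac{A(v)}{\pi(v)}-p'_k,\qquad \delta(v)=f_k'(v)\,\pi(v)\,\eta(v).$$
Checking the two values of $f'_k(v)$ shows that
$$\delta(v)=P(x_{<k}=v,\,x_k=-1)-P'(x_{<k}=v,\,x_k=-1).$$
All marginals of $\delta$ on at most $\nu+1$ coordinates therefore vanish. We must show that $\delta=0$, so suppose otherwise.

*Step 1: $\delta$ vanishes to high order at every corner.* Fix a corner $c$, and define $J$ as in Lemma 3 with $a_j=t'_j(c)$. The $j$th factor of $\pi(v)$ has value 0 at $c$ if $j\in J(v)$, and value 1 otherwise. Hence $\operatorname{ord}_c\pi(v)\ge|J(v)|$. By Lemma 2(ii), the same bound holds for $A(v)$. Since $p'_k$ is regular at $c$, it also holds for $\delta(v)$.

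Apply Lemma 3 to the set of points that minimize $\operatorname{ord}_c\delta$. The sum of $\delta(v)$ over all $v$ agreeing with $v^*$ on $J(v^*)$ has exactly one term of least order, so it is nonzero. This sum is a cell of a marginal of $\delta$. Consequently,
$$\text{some minimizer }v^*\text{ of }\operatorname{ord}_c\delta\text{ has }|J(v^*)|\ge\nu+2. \tag{4}$$
It follows that $\operatorname{ord}_c\delta(v)\ge\nu+2$ for all $v$ and all $c$.

*Step 2: $\eta$ depends only on the residuals in $B$.* Let $j<k$ with $j\notin B$. Let the residuals of $v$ and $\bar v$ differ only at $j$, with $e'_j(v)=1$. Then $p_j'\pi(v)=(1-p_j')\pi(\bar v)$, and so
$$
\begin{aligned}
R&:=p_j'A(v)-(1-p_j')A(\bar v)\\
&=p_j'\pi(v)\eta(v)-(1-p_j')\pi(\bar v)\eta(\bar v)\\
&=p_j'\pi(v)\big(\eta(v)-\eta(\bar v)\big).
\end{aligned}
$$
By the second line and Step 1, $R$ has order at least $\nu+2$ at every corner. By the first line, $R$ is a polynomial with degree bounds $N_i=d_i$, except that one bound is $d_i+1$. These bounds satisfy
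$$\sum_i\lfloor N_i/2\rfloor\le\min\Big\{\sum_i\lfloor d_i/2\rfloor+1,\ \lfloor(d+1)/2\rfloor\Big\}=\nu+1.$$
Lemma 2(i) forces $R=0$. The third line then gives $\eta(v)=\eta(\bar v)$.

*Step 3: contradiction.* Fix any corner. Suppose $\delta(v)\ne0$ and $j\in J(v)\setminus B$. Flipping residual $j$ leaves $\eta$ unchanged and strictly lowers the order of $\pi$. So $v$ does not minimize the order of $\delta$. Every minimizer thus has $J(v)\subseteq B$, which contradicts (3) and (4).

Hence $\delta=0$, and the induction is complete.

### A.4 The Two Models Agree

All $d$ rates $p'_j$ are now polynomials, and they are nonconstant by Lemma 4. Their product is a probability under $M$, so it has total degree at most $d$. Each $p'_j$ therefore has degree one, and by Lemma 4 it equals some $\theta_i$.

In either model, the order of $P(x)$ at the corner $0$ now counts the residuals equal to $-1$. Thus
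$$\sum_je_j(x)=\sum_je_j'(x)\qquad\text{for all }x\in\{\pm1\}^d .$$
Expand both sides as multilinear polynomials in $x$. Every monomial of $e_j=x_jf_j$ has $x_j$ as its last variable in a fixed causal order of $M$. Different $e_j$ therefore share no monomial. By Parseval's identity, the squared coefficients of each $e_j$ and each $e_j'$ sum to one.

The terms containing $x_d$ form exactly $e_d'$, since $x_d$ is last in $M'$. They include all terms of $e_d$. Both collections have squared coefficients summing to one, so $e_d=e_d'$. Cancel these and repeat with $x_{d-1},\dots,x_1$. We obtain $f=f'$, and equality of the laws gives $p=p'$.

Thus $r(p)\le\nu+2$. The two special cases are $\nu=0$ and $\nu=\lceil d/2\rceil-1$. □

## Appendix B: Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

Write $\langle a\rangle=CU$ and $\langle b\rangle=CV$ with $U,V$ coprime in $\mathbb R[t]$. The hypothesis becomes $\langle ag\rangle V=U\langle bg\rangle$. Hence $\langle ag\rangle=GU$ and $\langle bg\rangle=GV$ for some polynomial $G$.

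On $\{\pm1\}^d$, the polynomials $C,U,V$ do not vanish, and we have $ab=U/V$ and $g=G/C$. If $e_i$ affects $ab$, then $t_i$ occurs in $U$ or in $V$. The four products $CU,CV,GU,GV$ are multilinear, so $t_i$ occurs in neither $C$ nor $G$. Thus $e_i$ does not affect $g$. □

### B.2 Proof of Theorem 2

The given statistics are equivalent to $m$ and $Q=\sum_{j<k}\langle x_jx_k\rangle$. Let $M'$ share them with $M$.

Each $m_k$ is a nonzero rational polynomial in the algebraically independent $t_j$, so $m_k\ne0$. In either model, we can therefore solve $m_k=t_k\langle f_k\rangle$ successively along a causal order. This gives $\mathbb Q(t)=\mathbb Q(m)=\mathbb Q(t')$. In particular, $m$ and $t'$ are algebraically independent, and $Q$ is a well-defined rational function of $m$.

In either model, with the variables numbered in any of its causal orders,
$$Q=\sum_km_k\rho_k,\qquad \rho_k=\frac{\langle f_k\sigma_k\rangle}{\langle f_k\rangle}\in\mathbb Q(m_1,\dots,m_{k-1}),\qquad\sigma_k=\sum_{j<k}x_j. \tag{5}$$

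We claim that *$x_i$ has no children if and only if $\partial^2Q/\partial m_i^2=0$.* If $x_i$ has no children, place it last and use (5).

Otherwise, move $x_i$ to just before its first child and renumber, so that $x_{i+1}$ is a child of $x_i$. Holding $m_{<i}$ fixed is the same as holding $t_{<i}$ fixed. Setting $t_{<i}$ to suitable signs fixes $x_{<i}$ at values for which $f_{i+1}=\pm x_i$. This substitution is allowed, because the denominators $\langle f_i\rangle$ and $\langle f_{i+1}\rangle$ become $\pm1$ and $\pm m_i$. It gives $\rho_{i+1}=1/m_i+\text{constant}$. So $\partial^2\rho_{i+1}/\partial m_i^2\ne0$. Now
$$\frac{\partial^2Q}{\partial m_i^2}=\sum_{k>i}m_k\frac{\partial^2\rho_k}{\partial m_i^2}.$$
If $k$ indexes the last nonzero term, then $m_k$ occurs in no other term. The sum is therefore nonzero, which proves the claim.

We finish by induction on $d$, the case $d=1$ being immediate. By the claim, the last variable $x_d$ of $M'$ has no children in $M$ either. Place it last in both models. Comparing the coefficients of $m_d$ in (5) gives $\rho_d=\rho_d'$. Comparing the remaining terms shows that the models on $x_{<d}$ have the same statistic $Q$. By induction these models are equal, and so
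$$\langle f_d\sigma_d\rangle\langle f_d'\rangle=\langle f_d\rangle\langle f'_d\sigma_d\rangle$$
as polynomials in $t$.

Every noise $e_j$ with $j<d$ affects $\sigma_d$. Indeed, when $x_j$ is expanded in the noises, each monomial has $e_j$ as its last variable, so nothing cancels in the sum. Lemma 1 now shows that $f_df_d'$ is constant. Since $t_d\langle f_d\rangle=t_d'\langle f_d'\rangle\ne0$ and $t_d,t'_d>0$, we get $f_d=f_d'$ and $t_d=t_d'$. □

## Appendix C: Proof of Theorem 3

All three cases use one construction. We write $u^I=\prod_{i\in I}u_i$.

**Lemma 5.** Let $u=(u_1,\dots,u_{d-3})$ follow any BExSAM. Let $h(u)\in\{0,\pm1\}$ be not identically zero, and put $\beta=\max_{|I|<r}|\langle h\,u^I\rangle|$. One can add variables $w,y,z$ with any prescribed rates in two ways, one containing $y\to z$ and the other containing $z\to y$, so that the marginals of order $r$ differ by at most $2^{r-2}\beta$ in total variation.

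*Proof.* Let $f_w=1$, and define $(f_y,f_z)$ by the following table.

| case | model with $y\to z$ | model with $z\to y$ |
|---|---|---|
| $h=0$ | $(1,\ 1)$ | $(1,\ 1)$ |
| $h\ne0,\ w=1$ | $(1,\ hy)$ | $(1,\ h)$ |
| $h\ne0,\ w=-1$ | $(h,\ 1)$ | $(hz,\ 1)$ |

The first law minus the second is $h(u)P(u)\,\kappa(w,y,z)$, where
$$\kappa(1,y,z)=(1-p_w)P(e_y=y)\,t_z\,\frac{z(y-1)}2,\qquad \kappa(-1,y,z)=p_wP(e_z=z)\,t_y\,\frac{y(1-z)}2 .$$
We have $\sum_{y,z}\kappa=0$ for each $w$, and
$$\sum|\kappa|=2(1-p_w)p_yt_z+2p_wp_zt_y\le1.$$

A marginal of the difference that omits both $y$ and $z$ is thus zero. Any other marginal of order $r$ contains a set $T$ of at most $r-1$ coordinates of $u$. By Fourier inversion, the marginal of $hP$ on $T$ has $\ell_1$ norm at most $\sum_{I\subseteq T}|\langle hu^I\rangle|\le2^{r-1}\beta$. Total variation is half the $\ell_1$ norm. □

In the three cases below, every $u_i$ has the function 1.

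*Case 1.* Place $r$ disjoint tied pairs among the $u_i$, and take $h$ as in (2) with $r$ factors. A set $I$ of size below $r$ misses some pair, and the factor of that pair has mean zero. Hence $\beta=0$.

*Case 2.* Let $\Omega$ be any set of $N\ge1$ values of $u$. Assign to each subset $Y\subseteq\Omega$ the vector
$$\big(\langle1_Yu^I\rangle\big)_{|I|<r}\in[-1,1]^K .$$
Put $L=\lceil2^{N/K}\rceil-1$, so that $L^K<2^N$ and $L\ge2^{N/K-1}$. Divide the cube into $L^K$ boxes of side $2/L$. Two distinct subsets $Y,Y'$ fall in the same box. Then $h=1_Y-1_{Y'}$ is nonzero, is supported in $\Omega$, and has
$$\beta\le2^{2-N/K}. \tag{6}$$
Taking $\Omega$ to consist of all $2^{d-3}$ values proves case 2.

*Case 3.* Take $N$ as in the statement. Apply (6) repeatedly, each time to $N$ values outside the supports already obtained, until fewer than $N$ values remain. Let $h$ be the sum of the resulting functions. There are at most $2^{d-3}$ of them, so $\beta\le2^{d-1-N/K}$.

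Each remaining value has probability at most $(1-p_0)^{d-3}$, and hence $P(h\ne0)\ge1/2$. By the table, the edge is active whenever $h\neq0$ and $w$ takes one specified value. This event has probability at least $p_0/2$.

*Sample size.* Couple the runs of a procedure under the two models, one record at a time. They differ with probability at most $n\Delta$. No causal order is valid for both models, so success with probability $2/3$ in both requires $n\Delta\ge1/3$. □

## Appendix D: Proof of Theorem 4

### D.1 A Good Set of Rates

Let $R$ be a nonzero integer polynomial in $\ell$ of the rates, of degree at most two in each. We use the standard estimate
$$\mathbb E_p|R|^{-1/4}\le4^\ell. \tag{7}$$
To prove it, factor $R$ in its last variable into a leading coefficient and at most two monic linear factors. For $p_i$ uniform on $(0,1/2)$ and any complex $\zeta$, we have $\mathbb E|p_i-\zeta|^{-1/2}\le4$. By the Cauchy–Schwarz inequality, the linear factors together contribute at most 4. Apply induction to the leading coefficient, ending at a nonzero integer.

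For each set of $\ell$ noises, consider all nonzero polynomials of the forms
$$\langle a_1\rangle\qquad\text{and}\qquad\langle a_1\rangle\langle a_2\rangle-\langle a_3\rangle\langle a_4\rangle,$$
where the $a_i$ are $\pm1$-valued functions of those noises. There are at most $2^{1+4\cdot2^\ell}$ of them, and (7) applies to each. Put
$$\gamma_\ell=2^{-24\cdot2^\ell-8d}.$$
By Markov's inequality, the probability that one of them is smaller than $\gamma_\ell$ in absolute value is at most
$$2^{1+4\cdot2^\ell}\,4^\ell\,\gamma_\ell^{1/4}\le2^{-2d}.$$
There are $2^d$ sets of noises. With probability at least $1-2^{-d}$, all these polynomials therefore obey their lower bounds. Fix such a $p$.

For any $f$, the $\ell$th variable in a causal order depends on at most $\ell$ noises. Hence $\prod_k|m_k|\ge\prod_{\ell=1}^d\gamma_\ell\ge2^{-48\cdot2^d-8d^2}$. Since $8d^2+9d+2<28\cdot2^d$, it follows that
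$$\varepsilon\prod_{k=1}^d\frac2{|m_k|}<\frac{\gamma_d}4. \tag{8}$$

### D.2 Induction along the Competing Order

Number the variables in a causal order of $M'=(f',p')$. Regard each $e_j'=x_jf_j'(x)$ as a function of the noises of $M$. Put
$$\mu_j=\langle e_j'\rangle,\qquad \varepsilon_k=\varepsilon+\sum_{j\le k}|\mu_j-t_j'| .$$
We show by induction that $e_1',\dots,e_k'$ are affected by disjoint sets of noises, and that $\varepsilon_k\le\varepsilon\prod_{j\le k}(2/|m_j|)$.

Assume both statements for $k-1$. The residuals $e'_{<k}$ are independent under both models. For every $\pm1$-valued function $\phi$ of $x_{<k}$, changing their means one at a time gives
$$|\langle\phi\rangle-\langle\phi\rangle'|\le\sum_{j<k}|\mu_j-t_j'|. \tag{9}$$

For $j<k$, consider
$$R_j=\langle x_kx_j\rangle\langle f_k'\rangle-\langle x_k\rangle\langle f_k'x_j\rangle .$$
The same expression under $M'$ is zero. Each of its four expectations differs between the models by at most $\varepsilon_{k-1}$, by the hypothesis on the moments or by (9). Thus $|R_j|\le4\varepsilon_{k-1}<\gamma_d$, by (8). By the choice of $p$, $R_j$ is the zero polynomial.

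Apply Lemma 1 with $a=x_k$, $b=f_k'$ and $g=x_j$. No noise that affects $e_k'$ affects any $x_j$ with $j<k$. This proves the first statement for $k$.

It also gives $m_k=\mu_k\langle f_k'\rangle$, and so $|\langle f_k'\rangle|\ge|m_k|$. Using $m_k'=t_k'\langle f_k'\rangle'$ and (9), we obtain
$$|\mu_k-t_k'|\,|m_k|\le|m_k-t_k'\langle f_k'\rangle|\le|m_k-m_k'|+|\langle f_k'\rangle'-\langle f_k'\rangle|\le\varepsilon_{k-1}.$$
Therefore $\varepsilon_k\le2\varepsilon_{k-1}/|m_k|$, which completes the induction.

The $d$ functions $e_k'$ are nonconstant and are affected by disjoint sets of the $d$ noises. So $e_k'=\pm e_{\sigma(k)}$ for a permutation $\sigma$. As a function of $x$, the residual $e'_k$ depends on $x_k$. Hence either $\sigma(k)=k$, or $x_k$ is a parent of $x_{\sigma(k)}$ in $M$. Acyclicity forces $\sigma$ to be the identity.

Finally, $e'_k=-e_k$ would give $|\mu_k-t_k'|\ge t_k\ge\gamma_1>\varepsilon_d$, which is impossible. Thus $e_k'=e_k$ for every $k$, and $f'=f$. □
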